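# The Limits of Variance Stabilization after a Contextual Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

Stabilized estimators give normal confidence intervals after a contextual bandit by dividing each doubly robust score by a forecast of its conditional standard deviation. The CADR estimator of Bibaut et al. (2021) supplies such forecasts when exploration decays as $t^{-\alpha}$, the logging policies have bracketing entropy $\epsilon^{-p}$, and $\alpha<\min\{1/(3+p),1/(1+2p)\}$. We determine how far this can be improved. For almost sure estimation of the variance, no estimator improves the exponent. For coverage, CADR's own threshold is $2/(4+3p)$, and above it coverage can tend to zero. For stabilization by any predictable weights, the threshold is
$$\min\Big\{\frac{4}{8+3p},\ \frac{2}{2+3p}\Big\}.$$
Below it, a new online estimator is asymptotically equivalent, after studentization, to the oracle that knows the variances. Above it, there are experiments in which the oracle's interval has width $O(T^{-1/2})$, while any given weighting rule either fails to stabilize or is polynomially wider. If the context distribution is known, the threshold becomes $\max\{4/(8+3p),1/3\}$, and knowing the bandit algorithm as well does not raise it.

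## 1 Introduction

A contextual bandit changes its policy as it learns, so the variance of an importance-weighted score changes from round to round. A common remedy is to divide each score by its conditional standard deviation. If these standard deviations were known, the remedy would work whenever exploration decays more slowly than $t^{-1/2}$.

They are not known, and the data available to estimate them are the data that chose the policy. Bibaut et al. (2021), henceforth BCDKL, handle this by restricting the complexity of the logging policies and requiring more exploration. Their condition excludes the $t^{-1/3}$ schedule of their own experiments for every $p$. It has been unclear whether the restriction comes from the analysis, from the estimator, or from the problem. We show that each accounts for a part of it, and we find the exact boundaries between the parts.

### 1.1 Problem Statement and Notation

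**The data.** In round $t$, a logging algorithm chooses a policy $g_t(a\mid x)$ as a function of $O_1,\dots,O_{t-1}$. A context $X_t\sim Q_X$ is drawn independently, then an action $A_t\sim g_t(\cdot\mid X_t)$, then an outcome $Y_t$ from a fixed conditional law with mean $\bar Q_0(A_t,X_t)$. We set $O_t=(X_t,A_t,Y_t)$ and let $\mathcal F_t$ be the history through round $t$. The action set $\mathcal A$ is finite and $|Y_t|\le1$. We write $\mu$ for the product of $Q_X$ and counting measure on $\mathcal A$, and $\nu(f)$ for $\int f\,d\nu$.

**The target parameter.** Fix $g^*$ with $|g^*|\le 1$, and put $m_Q(x)=\sum_a g^*(a\mid x)Q(a,x)$. The target is $\Psi_0=Q_X(m_{\bar Q_0})$.

**Scores.** Let $D'(g,Q)=(g^*/g)(y-Q)+m_Q$. When actions are drawn from $g$, this score has mean $\Psi_0$ and a variance that we denote by $\sigma^2(g,Q)$. Given $\mathcal F_t$-measurable outcome models $\widehat Q_t$ with values in $[-1,1]$, define
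$$D_t=D'(g_t,\widehat Q_{t-1})(O_t),\qquad \sigma_t^2=\sigma^2(g_t,\widehat Q_{t-1}).$$

**Stabilized estimators.** A *rule* outputs $\widehat\sigma_t>0$ before round $t$. It may use the past observations, the entire functions $g_1,\dots,g_t$, the outcome models so far, independent randomization, and the constants in our assumptions. It defines
$$\Gamma_T=\Big(\frac1T\sum_{t\le T}\widehat\sigma_t^{-1}\Big)^{-1},\qquad \widehat\Psi_T=\frac{\Gamma_T}{T}\sum_{t\le T}\frac{D_t}{\widehat\sigma_t},\qquad V_T=\frac1T\sum_{t\le T}\frac{\sigma_t^2}{\widehat\sigma_t^2},$$
and the interval $\widehat\Psi_T\pm z\,\Gamma_T/\sqrt T$, where $z$ is a normal quantile. The martingale central limit theorem is applied through the condition $V_T\to1$. The *oracle* takes $\widehat\sigma_t=\sigma_t$. A rule *tracks* if
$$\frac1T\sum_{t\le T}\Big|\frac{\sigma_t^2}{\widehat\sigma_t^2}-1\Big|\xrightarrow{P}0 .$$

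### 1.2 Related Literature and Challenges for Variance Stabilization

**Stabilization.** The device is due to Luedtke and van der Laan (2016). Hadad et al. (2021) applied it to bandits without contexts, where the propensity itself gives the weights. With contexts, Zhan et al. (2021) obtain normality for $\alpha<1/2$ using oracle weights and a stability condition on the propensities. BCDKL estimate the weights by importance sampling.

Leiner et al. (2026) extend this approach to general functionals. They prove $V_T\to1$ when the log-policies have sup-norm entropy exponent $p<2$ and the importance ratios are $O(T^{1/8})$. For policy values with $p<2$, our thresholds exceed $1/5$ for CADR and $1/4$ for the new rule, under a weaker entropy condition. Whitehouse et al. (2026) give a predictable variance estimator for a different estimand, a contrast whose structure helps to stabilize the variance. We know of no earlier lower bound for the forecasting problem studied here.

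**Adaptively chosen queries.** Up to a term free of $g_t$, the variance $\sigma_t^2$ is a linear query, $1/g_t$, against an unknown measure. Our lower bounds borrow two ideas from adaptive data analysis. Elder (2016) used priors on parities and codes to leave a posterior split between two distant hypotheses. Hardt and Ullman (2014) used an analyst who knows a hidden support. The additional difficulty here is that the query also determines which data are collected next. To deceive a rule in most rounds, a design must keep fresh data from resolving the ambiguity while keeping the variance small.

**Online learning.** Our upper bound uses the unnormalized exponentiated gradient method of Kivinen and Warmuth (1997). Hardt and Rothblum (2010) used multiplicative weights for adaptive queries, and Lee and Ma (2024) used online learning for the outcome model. We also use stick-breaking weights, as Hadad et al. (2021) do, but separately at each context.

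### 1.3 Contributions

Each goal in the table is achievable for $\alpha$ below the stated threshold. Above the threshold it is achievable by no rule.

| Goal | Threshold | Achieved by | Lower bound |
|---|---|---|---|
| $\widehat\sigma_t^2-\sigma_t^2\to0$ a.s. | $\alpha_{\rm var}=\min\{\frac1{3+p},\frac1{1+2p}\}$ | CADR (BCDKL, Theorem 2) | Theorem 4 |
| $\widehat\sigma_t-\sigma_t\to0$ a.s. | $\alpha_{\rm sd}=\frac2{4+3p}$ | CADR (Theorem 3) | Theorem 4 |
| Tracking | $\alpha_{\rm tr}=\min\{\frac4{8+3p},\frac2{2+3p}\}$ | Algorithm 1 (Theorem 2) | Theorem 1 |
| Tracking, $Q_X$ known | $\alpha_{\rm tr}^X=\max\{\frac4{8+3p},\frac13\}$ | Algorithm 1 (Theorem 2) | Theorem 1 |

Theorem 3 also shows that $\alpha_{\rm sd}$ is the threshold for coverage of CADR. The achievability of the first row is BCDKL's result, and none of our proofs uses it.

For example, under $t^{-1/3}$ exploration, CADR is valid for $p<2/3$ and can fail for $p>2/3$. Tracking is possible for $p<4/3$ and impossible for $p>4/3$.

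## 2 Limits of the Generic Contextual Stabilized Estimator

### 2.1 Assumptions

Fix $p>0$ and $0<\alpha<1/2$. We use BCDKL's assumptions with a uniform reference policy, leaving the exploration exponent free. Write $\|Q\|=\mu(|g^*Q|)$.

**Assumption 1 (Nondegeneracy).** $\inf_g\sigma^2(g,\bar Q_0)>0$.

**Assumption 2 (Outcome model).** For some fixed $\bar Q_1$ and some $\beta>\alpha$, $\|\widehat Q_t-\bar Q_1\|=O(t^{-\beta})$ almost surely.

**Assumption 3 (Logging class).** All $g_t$ lie in a fixed class $\mathcal G$ with $\log N_{[\,]}(\epsilon,\mathcal G,L_2(\mu))\lesssim\epsilon^{-p}$ for $0<\epsilon<1$.

**Assumption 4 (Exploration).** $g_t\ge c_0t^{-\alpha}$ for a constant $c_0>0$.

An *$(\alpha,p)$-experiment* consists of an environment, a logging algorithm and outcome models that satisfy these assumptions. Let $\underline\sigma_T$ be the $\lceil T/5\rceil$-th smallest of $\sigma_1,\dots,\sigma_T$. The next statement is a version of the usual stabilization argument.

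**Proposition 1.** *If a rule tracks in an $(\alpha,p)$-experiment, then $\sqrt T(\widehat\Psi_T-\Psi_0)/\Gamma_T$ differs from the oracle's statistic by $o_P(1)$ and converges in law to $\mathcal N(0,1)$. Moreover, $\Gamma_T\le(5+o_P(1))\,\underline\sigma_T$.*

### 2.2 The lower bound

**Theorem 1.** *Let $\alpha>\alpha_{\rm tr}$. There are $\gamma>0$ and horizons $T_k\to\infty$ with the following property. For every rule there is an $(\alpha,p)$-experiment in which, with probability tending to one along $T=T_k$,*
$$\underline\sigma_T\le2\qquad\text{and}\qquad\max\{V_T,\Gamma_T\}\ge T^\gamma .$$
*If $\alpha>\alpha_{\rm tr}^X$, then $Q_X$ and the logging algorithm can be fixed in advance and disclosed to the rule.*

In these experiments the oracle is valid and has $\Gamma_T\le10$. A rule that keeps $V_T$ bounded reports an interval wider by a power of $T$. By Proposition 1, the rule does not track. The experiments have two actions, and the outcome model is exactly correct.

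**Remark 1 (Origin of the exponents).** Let $\delta=T^{-\alpha}$. A set of contexts of mass $\delta$, explored with probability $\delta$, adds order one to the variance. Policies that differ by a constant factor on this set are only $\delta^{3/2}$ apart in $L_2$. The class can therefore encode $H=\delta^{-3p/2}$ bits about the set. Each threshold compares $H$ with a sample size.

- One such set yields $T\delta^2$ outcomes. Setting $H=T\delta^2$ gives $\alpha_{\rm sd}$.
- A deception lasts about $\delta^{-2}$ rounds, so deceiving a rule throughout takes $J=T\delta^2$ sets. To keep the variance bounded, the waiting sets must be explored with probability $J\delta$, and each then yields $J^2$ outcomes. Setting $H=J^2$ gives $4/(8+3p)$, and the constraint $J\delta\le1$ gives $1/3$.
- One set contains $T\delta$ observed contexts. Setting $H=T\delta$ gives $2/(2+3p)$.

## 3 Construction of a Rule That Attains the Limit

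Let $v_Q(x,a)=g^*(a\mid x)^2E[(Y-Q(a,x))^2\mid X=x,A=a]$, and let $\nu_Q$ be the measure with density $v_Q$ with respect to $\mu$. Expanding the square gives
$$\sigma^2(g,Q)=\nu_Q(1/g)+c(Q),\qquad c(Q)=Q_X(2m_Qm_{\bar Q_0}-m_Q^2)-\Psi_0^2. \tag{1}$$
The difficulty is to forecast $\nu_Q(1/g_t)$.

**Using old data.** Where the cumulative propensity is large, old data estimate $\nu_Q$ uniformly over $\mathcal G$. We use them there and leave a remainder $\rho\nu_Q$.

**Using fresh data.** We learn the remainder online, at a cost proportional to its mass. This mass is small whenever past variances were small, because a policy with small variance must explore most of $\nu_Q$.

> **Algorithm 1: Variance tracking**
>
> For each large power of two $n$, process the rounds $n<t\le2n$ as follows. (In the finitely many earlier rounds, output $1$.)
>
> Set $L=\log n$, $\delta=c_0(2n)^{-\alpha}$ and $Q=\widehat Q_n$. Write $Z_t=(g^*(y-Q))^2(O_t)$, $\widetilde D_t=D'(g_t,Q)(O_t)$ and $\pi_t=g_t(A_t\mid X_t)$. Split the rounds into epochs of equal length $\ell\asymp n/L^2$, and set $N=\ell^2\delta^3/L^4$. In the first two epochs, output $\widehat\sigma_t^2=n$. In epoch $i\ge3$:
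>
> 1. For $s$ in epochs $1,\dots,i-2$, let $G_s=\sum_{n<u\le s}g_u$ and $\lambda_s=\min(G_s/N,1)-\min(G_{s-1}/N,1)$. Summing over these $s$, set
> $$\rho=1-\sum_s\lambda_s,\qquad \widehat\nu(f)=\sum_s(\lambda_sf)(X_s,A_s)\,Z_s/\pi_s .$$
> 2. With "av" denoting the average over $s$ in epoch $i-1$, set
> $$\widehat\mu(f)=\operatorname{av}\sum_af(X_s,a),\qquad \widehat r=\operatorname{av}\frac{\rho(X_s,A_s)Z_s}{\pi_s},\qquad \widehat c=\operatorname{av}\Big(\widetilde D_s^2-\frac{Z_s}{\pi_s^2}\Big)-(\operatorname{av}\widetilde D_s)^2 .$$
> Set $\tau=1+\widehat rL^3/(\ell\delta^3)$ and $\eta=\tau\delta^3/L$.
> 3. Start from the measure $\omega_t=\widehat\mu/n$. In each round $t$ of the epoch, output
> $$\widehat\sigma_t^2=\max\{h_t-1+\widehat c,\ L^{-1/4}h_t\},\qquad\text{where } h_t=\tau+\widehat\nu(1/g_t)+\omega_t(1/g_t).$$
> After seeing $O_t$, set $x_t=(\tau+Z_t/\pi_t^2-h_t)/h_t^2$ and $d\omega_{t+1}=\exp(\eta x_t/g_t)\,d\omega_t$.
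>
> If $Q_X$ is known, use $\widehat\mu=\mu$. If in addition $\alpha<1/3$, use $\lambda_s=0$.

**Theorem 2.** *Algorithm 1 tracks in every $(\alpha,p)$-experiment with $\alpha<\alpha_{\rm tr}$. If $Q_X$ is known, it tracks whenever $\alpha<\alpha_{\rm tr}^X$.*

**Remark 2.** The algorithm needs neither $\mathcal G$ nor $p$. When $Q_X$ is known and $\alpha<1/3$, the proof does not use Assumption 3.

## 4 Limits of CADR and of Almost Sure Variance Estimation

CADR (BCDKL, Algorithm 1) uses
$$\widehat\sigma_t^2=\widehat M_{2,t}-\widehat M_{1,t}^2,\qquad \widehat M_{i,t}=\frac1{t-1}\sum_{s<t}\Big(\frac{g_t}{g_s}D'(g_t,\widehat Q_{s-1})^i\Big)(O_s).$$
We set $\widehat\sigma_t=1$ when this is undefined or nonpositive.

**Theorem 3.**

*(a) If $\alpha<\alpha_{\rm sd}$, CADR satisfies $\widehat\sigma_t-\sigma_t\to0$ almost surely in every $(\alpha,p)$-experiment. It therefore tracks, and its interval has asymptotically nominal coverage.*

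*(b) If $\alpha>\alpha_{\rm sd}$, there is an $(\alpha,p)$-experiment in which the coverage of CADR tends to zero along a sequence of horizons.*

The conclusion of part (a) is the hypothesis that BCDKL's generic normality theorem places on the weights (their Assumption 2). No other estimator satisfies that hypothesis over a larger range.

**Theorem 4.** *In each case below there are a fixed $Q_X$ and a fixed logging algorithm such that every rule, even knowing both, fails as stated in some $(\alpha,p)$-experiment that uses them.*

*(a) If $\alpha>\alpha_{\rm var}$, then $\limsup_t|\widehat\sigma_t^2-\sigma_t^2|>0$ with probability at least $1/8$.*

*(b) If $\alpha\ge\alpha_{\rm sd}$, then $\limsup_t|\widehat\sigma_t-\sigma_t|>0$ with probability at least $1/8$.*

**Remark 3.** We have $\alpha_{\rm var}\le\alpha_{\rm sd}<\alpha_{\rm tr}$, with equality in the first comparison only at $p=2$. BCDKL state their exploration condition with the boundary exponent included, but their proof uses strict inequality. Part (b) at $p=2$ shows that the boundary must be excluded there.

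## 5 Conclusions

The exponent of BCDKL is optimal for the conclusion of their variance theorem, but valid inference needs less. CADR remains valid up to $\alpha_{\rm sd}$. Correcting its forecasts online extends tracking to $\alpha_{\rm tr}$. Beyond that point, predictable weights cannot stabilize the scores without a polynomial loss relative to the oracle.

## 6 Limitations

Theorem 1 concerns predictable scalar weights. It does not exclude short intervals from other methods, such as context-dependent weights or the confidence sequences of Waudby-Smith et al. (2024). The lower bounds use adversarial designs and hold along subsequences. For $\alpha_{\rm tr}<\alpha\le\alpha_{\rm tr}^X$, the logging algorithm in our construction knows the support of $Q_X$. We leave the boundary cases open, apart from Theorem 4(b). The constants in Algorithm 1 are chosen for the proof, and we report no experiments.

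# Supplementary Material

Implicit constants may depend on $\alpha$, $p$, $|\mathcal A|$ and the constants in the assumptions. We use three standard martingale facts.

- **Central limit theorem** (Hall and Heyde, 1980, Corollary 3.1). If the predictable variation converges in probability to a constant $s^2$ and the conditional Lindeberg condition holds, the limit law is $\mathcal N(0,s^2)$.
- **Lenglart's inequality.** $P(|M_n|\ge a)\le b/a^2+P(\langle M\rangle_n>b)$.
- **Freedman's inequality** (Freedman, 1975). If the increments are bounded by $B$, then $P(|M_n|\ge\sqrt{2wx}+Bx,\ \langle M\rangle_n\le w)\le2e^{-x}$.

## A Preliminaries

### A.1 Properties of the variance

The difference $D'(g,Q)-D'(g,Q')$ is a function of $(X,A)$ with mean zero given $X$. It is thus uncorrelated with $D'(g,\bar Q_0)$. Hence $\sigma^2(g,Q)\ge\sigma^2(g,\bar Q_0)$. Since $c(Q)$ is bounded, Assumption 1 and (1) give
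$$\sigma^2(g,Q)\asymp1+\nu_Q(1/g). \tag{2}$$
For $g\ge\delta$, the triangle inequality in $L_2$ gives
$$|\sigma(g,Q)-\sigma(g,Q')|+\big|\nu_Q(1/g)^{1/2}-\nu_{Q'}(1/g)^{1/2}\big|\lesssim(\|Q-Q'\|/\delta)^{1/2}. \tag{3}$$
Also $|c(Q)-c(Q')|\lesssim\|Q-Q'\|$.

**Proof of Proposition 1.** The studentized statistic equals $T^{-1/2}\sum_t(D_t-\Psi_0)/\widehat\sigma_t$. For the oracle, its predictable variation is $1$ and its increments are $O(T^{\alpha-1/2})$, so it is asymptotically standard normal. The difference between the two statistics has predictable variation
$$\frac1T\sum_t\Big(\frac{\sigma_t}{\widehat\sigma_t}-1\Big)^2\le\frac1T\sum_t\Big|\frac{\sigma_t^2}{\widehat\sigma_t^2}-1\Big|=o_P(1),$$
so it is $o_P(1)$. Finally, for each $\epsilon>0$, only $o_P(T)$ rounds have $\widehat\sigma_t>(1+\epsilon)\sigma_t$. Therefore $\sum_t\widehat\sigma_t^{-1}\ge(T/5-o_P(T))/((1+\epsilon)\underline\sigma_T)$. ∎

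### A.2 Concentration on the square-root scale

**Lemma 1.** *Let $S$ be a sum of at most $n$ adapted variables in $[0,B]$, and let $\bar S$ be the sum of their conditional means. For $x\ge1$, with probability at least $1-2ne^{-x}$, we have $|\sqrt S-\sqrt{\bar S}|\le5\sqrt{Bx}$.*

*Proof.* The predictable variation of $S-\bar S$ is at most $B\bar S\le nB^2$. Apply Freedman's inequality with $w=jB^2$ for $j=1,\dots,n$. Outside the stated probability, $|S-\bar S|\le\sqrt{2Bx\bar S}+3Bx$. If $\bar S\ge Bx$, use $|\sqrt S-\sqrt{\bar S}|\le|S-\bar S|/\sqrt{\bar S}$. Otherwise use $|\sqrt S-\sqrt{\bar S}|\le|S-\bar S|^{1/2}$. ∎

**Lemma 2.** *Let $\xi$ be a sum of at most $n$ adapted nonnegative random measures on $\mathcal X\times\mathcal A$, each of mass at most $B$, where $n\ge3$. Let $\bar\xi$ be the sum of their conditional means, and suppose $\bar\xi\le C\mu$. Fix $\delta,\zeta\in(0,1)$. With probability at least $1-n^{-3}$, for all $g\in\mathcal G$ with $g\ge\delta$ and all $j\in\{-1,0,1\}$,*
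$$\big|\xi(g^j)^{1/2}-\bar\xi(g^j)^{1/2}\big|\lesssim\zeta+\big(B\,\delta^{-1-3p/2}\zeta^{-p}\log n\big)^{1/2}.$$

*Proof.* Cover $\mathcal G$ by brackets $[l,u]$ of width $\zeta\delta^{3/2}$, and clip their endpoints to $[\delta,1]$. Apply Lemma 1 to $\xi(l^j)$ and $\xi(u^j)$. The summands are at most $B/\delta$. A union bound with $x\asymp(\zeta\delta^{3/2})^{-p}\log n$ bounds the error at every endpoint by the second term in the claim.

For $g\in[l,u]$, both $\xi(g^j)$ and $\bar\xi(g^j)$ lie between their values at the endpoints. The map $w\mapsto w^{j/2}$ is $\delta^{-3/2}$-Lipschitz on $[\delta,1]$, so
$$\big|\bar\xi(l^j)^{1/2}-\bar\xi(u^j)^{1/2}\big|\le\|l^{j/2}-u^{j/2}\|_{L_2(\bar\xi)}\lesssim\zeta. \qquad ∎$$

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 2

Fix a large $n$ and condition on $\mathcal F_n$. Write $\nu=\nu_Q$, $v=v_Q\le4$ and $c=c(Q)$. Put $\phi_t=\nu(1/g_t)$ and $\widetilde\sigma_t^2=\phi_t+c$. We will prove
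$$E\sum_{n<t\le2n}\big|\widetilde\sigma_t^2/\widehat\sigma_t^2-1\big|\lesssim nL^{-1/4}. \tag{4}$$
This suffices. Summing (4) over dyadic intervals gives tracking of $\widetilde\sigma_t$, and $\sigma_t/\widetilde\sigma_t\to1$ almost surely by (2), (3) and Assumption 2.

The first two epochs contribute $O(\ell)$ to (4). Fix an epoch $i\ge3$, and define
$$r=\nu(\rho),\qquad \omega^*=\rho v\,\widehat\mu,\qquad y_t=\tau+\phi_t,\qquad h_t^*=\tau+\widehat\nu(1/g_t)+\omega^*(1/g_t),\qquad R_t=y_t/h_t .$$

**A good event.** Since $0\le\lambda_s\le g_s/N$, the summands of $\widehat\nu$ have mass at most $4/N$. Their conditional means sum to $(1-\rho)\nu$. The function $\rho$ is determined before epoch $i-1$. Hence the summands of $\omega^*$, which have mass $O(1/\ell)$, have conditional means that sum to $\rho\nu$.

Apply Lemma 2 to both measures with $\zeta=1/L$. Up to powers of $L$, the quantity $B\delta^{-1-3p/2}$ equals $n^{\alpha(4+3p/2)-2}$ for $\widehat\nu$ and $n^{\alpha(1+3p/2)-1}$ for $\omega^*$. Both exponents are negative when $\alpha<\alpha_{\rm tr}$. If $Q_X$ is known, then $\omega^*=\rho\nu$ and only the first application is needed. If also $\alpha<1/3$, neither is needed.

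Next apply Lemma 1 to $\widehat r$ and $\omega^*(1)$, both of which have conditional mean $r$. Apply Freedman's inequality to the two averages in $\widehat c$. Their terms are $O(1/\delta)$, with conditional means $c+\Psi_0^2$ and $\Psi_0$.

We obtain an event, determined before epoch $i$ and of probability $1-O(n^{-3})$, on which
$$|h_t^*-y_t|\lesssim \frac{y_t}L,\qquad|\widehat c-c|\le\frac1L,\qquad \omega^*(1)\lesssim\widehat r+\frac L{\ell\delta},\qquad\widehat r\lesssim r+\frac L{\ell\delta}. \tag{5}$$
The first bound holds throughout the epoch because Lemma 2 is uniform over $\mathcal G$. We always have $\widehat\sigma_t^2\ge L^{-1/4}$ and $\widetilde\sigma_t^2\lesssim1/\delta$, so the complement contributes negligibly to (4). We work on the good event from now on.

**The online error.** Let $w_t=d\omega_t/d\widehat\mu$ and $w^*=\rho v$, and define the potential
$$\Phi_t=\widehat\mu\big(w_t-w^*\log(nw_t)\big).$$
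Initially $\Phi_t=|\mathcal A|/n$. Minimizing the integrand over $w_t$ shows that always $\Phi_t\ge-\omega^*(1)\log(4n)$.

Since $h_t\ge\tau\ge1$, we have $|x_t|\le4/(\delta^2\tau)$, and so $|\eta x_t/g_t|\le4/L\le1$. Using $e^u\le1+u+u^2$ for $|u|\le1$,
$$\Phi_{t+1}-\Phi_t\le\eta x_t(h_t-h_t^*)+\eta^2x_t^2\,\omega_t(1/g_t^2).$$
Given $\mathcal F_{t-1}$, the variable $Z_t/\pi_t^2$ has mean $\phi_t$ and lies in $[0,4\delta^{-2}]$. Thus
$$E[x_t\mid\mathcal F_{t-1}]=\frac{y_t-h_t}{h_t^2},\qquad E[x_t^2\mid\mathcal F_{t-1}]\le\frac{4\delta^{-2}y_t+h_t^2}{h_t^4}.$$
Also $\omega_t(1/g_t^2)\le h_t/\delta$. Combining these with (5) and $\eta=\tau\delta^3/L$,
$$E[\Phi_{t+1}-\Phi_t\mid\mathcal F_{t-1}]\le\eta\Big\{-(R_t-1)^2+\frac CL\big(R_t|R_t-1|+R_t+1\big)\Big\}\le\eta\Big\{-\frac{(R_t-1)^2}2+\frac{C'}L\Big\}.$$
Sum over the epoch, conditionally on its past:
$$E\sum_t(R_t-1)^2\lesssim\frac\ell L+\frac{1/n+L\,\omega^*(1)}\eta\lesssim\frac\ell L+\frac{L^2\widehat r}{\tau\delta^3}+\frac{L^3}{\ell\delta^4}\lesssim\frac\ell L. \tag{6}$$
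The last step uses the definition of $\tau$ and $\alpha<1/2$.

**The size of $\tau$.** If $Q_X$ is known and $\alpha<1/3$, then (5) gives $\tau-1\lesssim L^3/(\ell\delta^3)\le1/L$ directly.

Otherwise, let $I_j$ be the sum of $1/(1+\phi_t)$ over epoch $j$, and let $I=I_1+\dots+I_{i-2}$. Let $G=\sum_sg_s$, summed over these same $i-2$ epochs. The weights $a_s=1/(I(1+\phi_s))$ sum to one, so Cauchy–Schwarz gives $1/G\le\sum_sa_s^2/g_s$ pointwise. Since $\rho$ vanishes where $G\ge N$,
$$r\le N\nu(1/G)\le N\sum_sa_s^2\phi_s\le N/I .$$
By (5) and the choice of $N$, we get $\tau-1\lesssim\ell/(LI)+1/L$. Hence, whenever $I_i\le I$,
$$\sum_{t\text{ in epoch }i}\frac{\tau-1}{1+\phi_t}\lesssim\frac\ell L. \tag{7}$$
If $I_i>I$, the partial sum of the $I_j$ doubles between $i-2$ and $i$. These partial sums lie between a constant multiple of $\ell\delta$ and $n$. So only $O(L)$ epochs are exceptional in this way, and they contain $O(n/L)$ rounds.

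**Conclusion.** By (2), $y_t-1+c=\widetilde\sigma_t^2+\tau-1\asymp y_t$. If $|R_t-1|\le L^{-1/4}$, it follows that $\widehat\sigma_t^2=(\widetilde\sigma_t^2+\tau-1)(1+O(L^{-1/4}))$. If $|R_t-1|>L^{-1/4}$, then
$$1+\widetilde\sigma_t^2/\widehat\sigma_t^2\lesssim1+L^{1/4}R_t\lesssim L^{3/4}(R_t-1)^2 .$$
In both cases,
$$\Big|\frac{\widetilde\sigma_t^2}{\widehat\sigma_t^2}-1\Big|\lesssim L^{-1/4}+\min\Big\{1,\frac{\tau-1}{1+\phi_t}\Big\}+L^{3/4}(R_t-1)^2 .$$
Summing this with (6), (7) and the count of exceptional rounds proves (4). ∎

### B.2 Proof of Theorem 3(a)

Let $\varepsilon_s=(g^*(y-\widehat Q_{s-1}))(O_s)$ and $m_s=m_{\widehat Q_{s-1}}(X_s)$. With policies evaluated at $(X_s,A_s)$,
$$\widehat M_{2,t}=\frac1{t-1}\sum_{s<t}\frac{\varepsilon_s^2/g_t+2\varepsilon_sm_s+m_s^2g_t}{g_s},\qquad\widehat M_{1,t}=\frac1{t-1}\sum_{s<t}\frac{\varepsilon_s+m_sg_t}{g_s}.$$
After splitting the coefficients into positive and negative parts, each of the five sums is a difference of terms $\xi(g_t^j)$ as in Lemma 2. Take $\delta=c_0t^{-\alpha}$, $B\asymp1/(t\delta)$ and $\zeta=1/\log t$. Since $\alpha(2+3p/2)<1$, the bound in Lemma 2 tends to zero. By Borel–Cantelli, it holds almost surely for all large $t$.

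The four sums with $j\in\{0,1\}$ have bounded compensators, so they differ from their compensators by $o(1)$. Thus $\widehat M_{1,t}\to\Psi_0$. Writing $\widehat\phi_t$ for the sum with $j=-1$, we obtain
$$\widehat M_{2,t}-\widehat M_{1,t}^2=\widehat\phi_t+\frac1{t-1}\sum_{s<t}c(\widehat Q_{s-1})+o(1)=\widehat\phi_t+c(\widehat Q_{t-1})+o(1),$$
$$\widehat\phi_t^{1/2}=\Big(\frac1{t-1}\sum_{s<t}\nu_{\widehat Q_{s-1}}(1/g_t)\Big)^{1/2}+o(1).$$
We may assume $\beta<1$. By (3) and the triangle inequality in $\ell_2$, the last square root is within $O(t^{(\alpha-\beta)/2})$ of $\nu_{\widehat Q_{t-1}}(1/g_t)^{1/2}$. Now (1) and (2) give $|\widehat\sigma_t^2-\sigma_t^2|=o(1)\,\sigma_t$, and hence $\widehat\sigma_t-\sigma_t\to0$. Since $\sigma_t$ is bounded away from zero, CADR tracks, and Proposition 1 applies. ∎

## C Proofs of the Lower Bounds

### C.1 A common template

Take $\mathcal A=\{0,1\}$ and $g^*(a\mid x)=1\{a=1\}$. Identify a policy with $g(x)=g(1\mid x)$, which will always be at most $1/2$. Action $0$ yields $Y=0$. Action $1$ yields an independent fair sign times a Bernoulli$(v(X))$ variable, and we then call the context *labeled*. Use $\widehat Q_t=\bar Q_0=0$. Then
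$$\Psi_0=0,\qquad D_t=Y_t/g_t(X_t),\qquad\sigma_t^2=Q_X(v/g_t).$$

The context space consists of disjoint finite regions $\mathcal R_1,\mathcal R_2,\dots$ and one extra point. The regions have masses $r_k$ with $r_1\le1/4$ and $r_{k+1}\le r_k/2$. The extra point has the remaining mass, at least $1/2$, and $v=1$ there. Thus $\sigma_t\ge1$, and Assumptions 1 and 2 hold.

*Stage $k$* has a horizon $T_k$ and a family $\mathcal G_k$ of policies equal to $1/2$ outside $\mathcal R_k$. Its *window* is the set of rounds $T_k/2<t\le T_k$. Unless stated otherwise, the algorithm plays the *passive* policy $g_t\equiv t^{-\alpha}/2$. Assumption 4 with $c_0=1/2$ holds if the policies of stage $k$ are at least $T_k^{-\alpha}$ and are used only after round $T_k/2$.

In each construction, $r_k\to0$ as $T_k\to\infty$. We choose the stages recursively, with $T_k$ even and large enough that $T_{k-1}\le\log T_k$ and all stated inequalities hold. Within a stage we drop the index $k$ from the parameters.

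**Lemma 3.** *Suppose that, in $L_2(Q_X)$, each $\mathcal G_k$ is covered by $\exp(Cr_k^{-p/2})$ brackets of width $\epsilon_k$, and also by $\exp(C\epsilon_k^{-p})$ brackets of width zero. Then the union of the $\mathcal G_k$ and the constant policies satisfies Assumption 3.*

*Proof.* Fix $\epsilon<1$. The regions with $r_k\le\epsilon^2/2$ have total mass at most $\epsilon^2$, so one bracket covers all their stages. There are $O(\log(2/\epsilon))$ other stages. Each needs $\exp(O(\epsilon^{-p}))$ brackets, by the first cover if $\epsilon\ge\epsilon_k$ and by the second otherwise. The constants need $O(1/\epsilon)$ brackets. Passing to $L_2(\mu)$ multiplies widths by $\sqrt2$. ∎

### C.2 Proof of Theorem 1

We draw the experiment from a prior. Probabilities refer to the joint law of the experiment, the data and the rule's randomization.

**Lemma 4.** *Let $\kappa$ be large and $\sigma_t\ge1$ for all $t$. Suppose there are a filtration $(\mathcal H_j)$, finitely many disjoint random subsets $F_j$ of $(T/2,T]$, and bits $b_j$ such that:*

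1. *The set $F_j$ and the values $(\widehat\sigma_t)_{t\in F_j}$ are $\mathcal H_j$-measurable. The bit $b_j$ is $\mathcal H_{j+1}$-measurable and is fair given $\mathcal H_j$.*
2. *$|F_j|\le T/\kappa$ and $E[T/2-\sum_j|F_j|]\lesssim T/\kappa$.*
3. *On $F_j$, we have $\sigma_t^2\le4$ if $b_j=0$ and $\sigma_t^2\ge\kappa/4$ if $b_j=1$. Also $\sigma_t^2\ge\kappa$ for $T/\kappa<t\le T/2$.*

*Then with probability $1-O(\kappa^{-1/4})$, we have $\underline\sigma_T\le2$ and $\max\{V_T,\Gamma_T\}\ge\kappa^{1/4}/6$.*

*Proof.* Call a round *low* if it lies in some $F_j$ with $b_j=0$. Call it *high* if condition 3 gives $\sigma_t^2\ge\kappa/4$, and *exceptional* otherwise. By Markov's inequality, there are at most $T\kappa^{-3/4}$ exceptional rounds with probability $1-O(\kappa^{-1/4})$.

The martingale $\sum_j|F_j|(1-2b_j)$ has variance at most $T^2/\kappa$. So with probability $1-O(\kappa^{-1/4})$ at least $T/5$ rounds are low, and then $\underline\sigma_T\le2$.

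Put $w_t=1/\widehat\sigma_t$ and $W_j=\sum_{t\in F_j}w_t$, and define the martingale sum
$$\Xi=\sum_jW_j(1-2b_j)\,1\Big\{\sum_{i\le j}\sum_{t\in F_i}w_t^2\le T\kappa^{1/4}\Big\}.$$
Since $W_j^2\le(T/\kappa)\sum_{F_j}w_t^2$, we have $E\Xi^2\le T^2\kappa^{-3/4}$. Hence $|\Xi|\le T\kappa^{-1/4}$ with probability at least $1-\kappa^{-1/4}$.

Suppose these events hold and $V_T\le\kappa^{1/4}$. Then $\sum_tw_t^2\le\sum_tw_t^2\sigma_t^2\le T\kappa^{1/4}$, so every indicator in $\Xi$ equals one. By Cauchy–Schwarz, the high rounds have total weight at most $2T\kappa^{-3/8}$, and the exceptional rounds at most $T\kappa^{-1/4}$. The weight of the low rounds exceeds that of the high rounds by at most $|\Xi|$. Therefore $\sum_tw_t\le6T\kappa^{-1/4}$, that is, $\Gamma_T\ge\kappa^{1/4}/6$. ∎

We give two priors that satisfy Lemma 4 at every stage, with $\kappa$ of the order of a fixed positive power of $T$. The failure probabilities are then summable over stages. By Fubini's theorem, they are summable for almost every fixed experiment, which proves the theorem.

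The first construction covers $\alpha>\alpha_{\rm tr}^X$, and the second covers $\alpha>2/(2+3p)$. Together these cover $\alpha>\alpha_{\rm tr}$, because $\alpha_{\rm tr}=\alpha_{\rm tr}^X$ when $p\le4/3$.

In both constructions $(T/\kappa)^\alpha\ge\kappa$. The rounds $T/\kappa<t\le T/2$ are passive and have $\sigma_t^2\ge t^\alpha$, which gives the last part of condition 3.

#### First construction: known contexts and algorithm

**Parameters.** Let $u=\min(3p/4,1)$, so that $\alpha>1/(2+u)$. For a small fixed $\iota>0$ and small $q$, set
$$\kappa=q^{-\iota},\qquad J=\lceil q^{-u}\kappa^{-2}\rceil,\qquad\ell=\lceil q^{-2}\kappa^{-1}\rceil,\qquad T=2J\ell\asymp q^{-(2+u-3\iota)} .$$
If $\iota$ is small enough, then for all small $q$,
$$T^{-\alpha}\le q/\kappa,\qquad (T/\kappa)^\alpha\ge\kappa,\qquad J\ge\kappa,\qquad Jq\le2\kappa^{-2},\qquad J^2\le q^{-3p/2}.$$

**The environment.** The region consists of $J$ cells, each of mass $q$. Cell $j$ is a uniformly weighted copy of $\mathbb F_2^{d_j}$, with $d_j$ chosen below. On this cell, $v(z)=\langle\theta_j,z\rangle\in\{0,1\}$. The vectors $\theta_j$ are independent and uniform across all cells and stages. A labeled context $z$ reveals the linear equation $\langle\theta_j,z\rangle=|Y|$. The *rank* of a cell is the dimension of the span of its labeled contexts.

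**The algorithm.** Split the window into $J$ blocks of length $\ell$. In block $j$, the policy equals $1/2$ outside the region and $Jq$ on the cells other than $j$. On cell $j$ it equals $1/2$, unless that cell has rank exactly $d_j-1$.

In that case exactly two values $\theta',\theta''$ of $\theta_j$ fit the data. Order them by a fixed convention so that $\theta'\ne0$. The set
$$\mathcal B=\{z:\langle\theta',z\rangle=1,\ \langle\theta'',z\rangle=0\}$$
contains at least a quarter of the cell. The policy equals $q/\kappa$ on $\mathcal B$ and $q$ on the rest of the cell.

Let $F_j$ be the set of rounds in block $j$ that begin with rank $d_j-1$. It is an interval, and $\theta',\theta''$ do not change during it. Set $b_j=1\{\theta_j=\theta'\}$. If $F_j$ is empty, let $b_j$ be an independent fair bit.

**Variances.** On $F_j$, the contexts outside the region contribute at most $2$ to $\sigma_t^2$. The other cells together contribute at most $1$, as does the part of cell $j$ outside $\mathcal B$. The set $\mathcal B$ contributes $0$ if $b_j=0$ and at least $\kappa/4$ if $b_j=1$. This proves condition 3.

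**Timing.** Before block $j$, the policy on cell $j$ is deterministic and constant across the cell. So the number $N_j$ of labels in the cell before block $j$ is a sum of independent Bernoulli variables. Its mean does not depend on the dimensions, and satisfies
$$\bar N_j\lesssim q\,(T^{1-\alpha}+T_{k-1}+TJq)\lesssim TJq^2\lesssim J^2/\kappa .$$
Choose $d_j=\lceil\bar N_j\rceil+2J$. Rounds of block $j$ can fall outside $F_j$ in three ways.

- The cell may have full rank when the block starts. This requires $N_j\ge d_j$, which has probability $O(1/\kappa)$ by Chebyshev's inequality.
- The rank may not yet have reached $d_j-1$. Until it does, the labeled contexts are independent and uniform. The number $K_j\ge d_j-1$ of such draws needed to reach this rank has mean $d_j-1+\sum_{i=2}^{d_j}(2^i-1)^{-1}\le d_j$. Hence $E(K_j-N_j)_+\le1+E|d_j-1-N_j|\lesssim J$. Within the block, each label takes $2/q$ rounds on average, so the expected wait is $O(J/q)=O(\ell/\kappa)$.
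- The rank may rise to $d_j$ during the block. During $F_j$ the cell receives a label with probability at most $q^2$ per round, so this has probability at most $\ell q^2\lesssim1/\kappa$.

Thus $E[\ell-|F_j|]\lesssim\ell/\kappa$. Since $\ell\le T/\kappa$, condition 2 holds.

**Fairness.** Generate the actions as $A_t=1\{U_t\le g_t(X_t)\}$ with independent uniform variables $U_t$. Condition on all contexts, all $U_t$, all signs and the rule's randomization. These are independent of the parameters.

Let $e_j$ be the last round of $F_j$, or the last round of block $j$ if $F_j$ is empty. Whether $e_j=t$ is determined by the outcomes before round $t$, because they determine $A_t$ and hence any change of rank in that round. Let $\mathcal H_j$ be generated by the conditioning variables, the outcomes before round $e_j$, and $b_1,\dots,b_{j-1}$. It determines $F_j$ and the rule's outputs on $F_j$.

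The outcomes before $e_j$ are answers to adaptively chosen linear equations, each involving one cell. Given them, the parameters are independent and uniform on their solution sets. The earlier bits concern other cells. So if $F_j$ is nonempty, $\theta_j$ is uniform on $\{\theta',\theta''\}$ given $\mathcal H_j$. This proves condition 1.

**Entropy.** The stage is covered by $2J$ brackets of width $\epsilon_k=q^{3/2}$, two for each block. We have $\log(2J)\lesssim r_k^{-p/2}$ because $r_k=Jq\le2q^{2\iota}$. The stage has at most $J(1+4^{\max_jd_j})$ policies, and the logarithm of this number is $O(J^2)=O(\epsilon_k^{-p})$. Lemma 3 applies.

Neither $Q_X$ nor the algorithm depends on the parameters, so both may be disclosed to the rule.

#### Second construction: unknown contexts

**Parameters.** Let $\alpha>2/(2+3p)$. Set
$$\kappa=q^{-\iota},\qquad T=2\lceil(\kappa/q)^{1/\alpha}\rceil,\qquad M=\lceil4Tq\rceil .$$
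For small fixed $\iota$ and small $q$, we have $T^{-\alpha}\le q/\kappa$, $(T/\kappa)^\alpha\ge\kappa$, $Tq\ge\kappa$ and $M\le q^{-3p/2}$.

**The environment.** Take $v\equiv1$. The region has $4^TM$ points. The law $Q_X$ puts mass $q/M$ on each point of a uniformly random $M$-element subset $S$, drawn independently for each stage. Let $S_t$ be the set of points of $S$ not seen as contexts before round $t$. Its size is known from the observations.

**The algorithm.** The algorithm knows $S$ and maintains a set $\mathcal C\supseteq S_t$. At the start of the window, $\mathcal C$ consists of all unseen points of the region. In each window round with $|S_t|\ge M/2$, it does the following.

1. It draws an ordered pair $(H_0,H_1)$ of disjoint subsets of $\mathcal C$, each of size $\lfloor|\mathcal C|/2\rfloor$. The pair is uniform subject to one of the two sets containing $S_t$. Let $b$ be the index of that set.
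2. It plays $q/\kappa$ on $H_1$, $q$ on the rest of the region, and $1/2$ elsewhere.
3. It replaces $\mathcal C$ by $H_b\setminus\{X_t\}$.

In the other window rounds it plays $1/2$. The region is large enough that $\lfloor|\mathcal C|/2\rfloor\ge M$ throughout. We count the random seeds as part of the experiment, so in each fixed experiment $g_t$ is a function of the past observations.

For $t=T/2+j$, let $F_j=\{t\}$ and $b_j=b$ if $|S_t|\ge M/2$. Otherwise let $F_j$ be empty and $b_j$ an independent fair bit.

**Variances and timing.** If $b=0$, then $H_1$ misses $S$ and $\sigma_t^2\le3$. If $b=1$, then $\sigma_t^2\ge\kappa/2$. The probability that more than $M/2\ge2Tq$ contexts fall in the region by time $T$ is at most $1/(Tq)\le1/\kappa$. Conditions 2 and 3 follow.

**Fairness.** We claim that, given the past observations, pairs and bits, $S_t$ is uniform among the subsets of $\mathcal C$ of its size. This holds at the start of the window by symmetry.

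Suppose it holds before round $t$. The number of admissible pairs is the same for every value of $S_t$. So once the new pair is revealed, $S_t$ is uniform among the subsets of its size contained in $H_0$ or in $H_1$. The two families are disjoint and equally large, so $b$ is fair. After $b$ is revealed, $O_t$ has the same likelihood for every candidate $S_t$ consistent with it. This restores the claim for the next round.

Condition 1 therefore holds with $\mathcal H_j$ generated by the observations before round $t$, the pairs through round $t$ from all stages, the earlier bits, and the rule's randomization.

**Entropy.** Let $\mathcal G_k$ contain all policies with values in $\{q/\kappa,q\}$ on the region and $1/2$ elsewhere. One bracket of width $\epsilon_k=q^{3/2}$ covers it. Its members have $2^M$ restrictions to $S$, so $2^M$ brackets of width zero also cover it. Since $M\le\epsilon_k^{-p}$, Lemma 3 applies. This completes the proof of Theorem 1. ∎

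### C.3 Proof of Theorem 3(b)

Take $v\equiv1$. At each stage set $\delta=T^{-\alpha}$ and $q=\delta\log T$. The region has mass $q$, spread equally over $M=\lceil q^{-3p/2}\rceil$ points. In the window, play $q$ at points of the region that have been labeled before, $\delta$ at its other points, and $1/2$ elsewhere. Lemma 3 applies with $\epsilon_k=q^{3/2}$, using one bracket for the first cover and $2^M$ for the second.

**The true variance.** The expected number of distinct points of the region labeled by time $T$ is $O(qT^{1-\alpha})$. This is $o(M)$ because $1-2\alpha<3p\alpha/2$. Hence $\sigma_t^2=(1+o_P(1))\log T$, uniformly in the window.

**The estimated variance.** Here
$$\widehat M_{1,t}=\frac1{t-1}\sum_{s<t}\frac{Y_s}{g_s(X_s)},\qquad\widehat M_{2,t}=\frac1{t-1}\sum_{s<t}\frac{A_s}{g_s(X_s)\,g_t(X_s)} .$$
By the martingale strong law, $\widehat M_{1,t}\to0$ and $(t-1)^{-1}\sum_{s<t}A_s/g_s(X_s)\to1$ almost surely. It follows that $\liminf_t\widehat\sigma_t^2\ge2$, and that $\widehat\sigma_t^2/\sigma_t^2\to1$ along passive rounds.

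Let $\bar g$ equal $q$ on the region and $1/2$ elsewhere. In the window, $g_t$ agrees with $\bar g$ at every previously labeled context, so we may replace $g_t$ by $\bar g$ in $\widehat M_{2,t}$. The summands then have conditional mean $3-2q$ and conditional variance $O(\delta^{-2})=o(T)$. By Doob's maximal inequality, $\widehat\sigma_t^2\to3$ in probability, uniformly in the window.

**The limit law.** The sum $\sum_{t\le T/2}D_t/\widehat\sigma_t$ has predictable variation $O(T+T_{k-1}^{1+\alpha})$ almost surely, so it is $O_P(\sqrt T)$. The sum over the window has predictable variation $(1+o_P(1))\,T\log T/6$. Its increments are eventually at most $1/\delta=o(\sqrt T)$. Therefore, along $T=T_k$,
$$\frac1{\sqrt{\log T}}\cdot\frac{\sqrt T(\widehat\Psi_T-\Psi_0)}{\Gamma_T}\xrightarrow{d}\mathcal N(0,1/6).$$
The coverage at any fixed nominal level tends to zero. ∎

### C.4 Proof of Theorem 4

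**The environment.** At each stage set $\delta=T^{-\alpha}$. For $q,\eta\in(0,1]$ chosen below and a small constant $c_1\le1/4$, let
$$d=\lceil(\eta\delta\sqrt q)^{-p}\rceil,\qquad\Delta=c_1\min\Big\{1,\sqrt{d/(T\delta q)}\Big\}.$$
The region is a uniformly weighted copy of $\mathbb F_2^d$ of mass $q$. On it, $v=1/2+\Delta\chi_\theta$, where $\chi_\theta(z)=(-1)^{\langle\theta,z\rangle}$. The parameter $\theta$ is uniform among nonzero vectors, independently across stages. The functions $\chi_\theta$ have mean zero and are orthonormal under the uniform law.

**The algorithm.** The stage has one policy $g^{\theta'}$ for each nonzero $\theta'$. It equals $3\delta/(2+\eta\chi_{\theta'})$ on the region and $1/2$ elsewhere. One bracket of width $2\eta\delta\sqrt q$ covers these policies, and there are fewer than $2^d$ of them. So Lemma 3 applies.

Let $t^*$ be the first round after which some value $\widehat\theta$ has posterior probability at least $1/4$, breaking ties by a fixed order. If $t^*\ge T$, play $g^{\widehat\theta}$ in round $t^*+1$. All other rounds are passive. The posterior factorizes over stages, and each observation changes at most one factor. So two stages never claim the same round.

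**Ambiguity at time $t^*$.** Until time $t^*$, the policy is constant on the region. If $t^*$ were infinite, the region would receive infinitely many independent uniform labeled contexts, and the posterior would concentrate. So $t^*$ is finite almost surely.

Each observation multiplies a posterior probability by at most $3$, because $v\in[1/4,3/4]$ on the region. Therefore the posterior probability of $\widehat\theta$ at time $t^*$ lies in $[1/4,3/4]$.

**Ambiguity comes late.** Compare the law of the first $T$ observations with their law when $v=1/2$ on the region, under the same algorithm. Each label in the region adds at most $4\Delta^2$ to the Kullback–Leibler divergence. At most $k-1$ of these rounds are not passive, so the expected number of such labels is $O(T\delta q)$. The mutual information between $\theta$ and these observations is thus $O(c_1^2d)$.

For small $c_1$ and large $d$, Fano's inequality shows that any guess of $\theta$ from the first $T$ observations succeeds with probability at most $1/8$. Guessing $\widehat\theta$ on the event $\{t^*<T\}$ succeeds with probability at least $P(t^*<T)/4$. Hence $P(t^*\ge T)\ge1/2$.

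**The gap.** On the event $\{t^*\ge T\}$, orthonormality gives
$$\sigma_{t^*+1}^2=2Q_X(v1_{\mathcal R_k^c})+\frac q{3\delta}\big(1+\eta\Delta\,1\{\widehat\theta=\theta\}\big).$$
The first term does not depend on any parameter. So the variance takes one of two known values, which differ by $\Lambda=q\eta\Delta/(3\delta)$. Each has conditional probability at least $1/4$. With probability at least $1/8$, any rule therefore errs by at least $\Lambda/2$ in some round after $T_k$.

By the reverse Fatou lemma, this happens at infinitely many stages with probability at least $1/8$. Averaging over the prior, the same is true for some fixed parameter sequence. It remains to keep $\Lambda$ away from zero.

- If $\alpha>1/(3+p)$, take $\eta=1$ and $q=1/\log T$. Then $\Lambda\gtrsim q\min\{\delta^{-1},(\delta^{-3-p}/T)^{1/2}\}\to\infty$.
- If $\alpha>1/(1+2p)$, take $q=1/\log T$ and $\eta=\delta/q$. Then $d\ge\delta^{-2p}q^{p/2}\ge T\delta q$ for large $T$, so $\Lambda=c_1/3$.
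- If $\alpha\ge2/(4+3p)$, take $q=\delta$ and $\eta=1$. Then $d\ge\delta^{-3p/2}\ge T\delta q$, so $\Lambda=c_1/3$.

The first two cases prove (a). In the third case both values of the variance are at most $3$. Their square roots are then also separated by a constant, and the same argument proves (b). ∎
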